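# On Distribution-Free Low False-Positive Learning of Arbitrary Halfspaces in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user who tolerates a false-positive rate $t$ wants the highest true-positive rate available under that tolerance. Without a margin or a distributional assumption, the standard way to match the best halfspace takes time exponential in the dimension $d$. We show that time $\exp(O(d^{1-c}))$ suffices, where $c=10^{-7}$. For large $d$, our classifier has false-positive rate at most $t+d^{-c}$, and its true-positive rate is at most $d^{-c}$ below that of every halfspace that meets the tolerance. The two classes may be arbitrary distributions on rational points of bit length at most $2^{d^c}$. Nothing is assumed about the weights or the margin of the halfspace. The classifier is not itself a halfspace. The same time bound follows for distribution-free agnostic learning. The proof builds, from unlabeled data, a feature space of subexponential dimension in which each halfspace is approximated in mean absolute error.

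**Index Terms**—Low false-positive learning, Neyman–Pearson classification, agnostic learning, halfspaces

## 1 Introduction

In spam filtering, screening and intrusion detection, false alarms are rationed. The user fixes a tolerance and wants as many detections as it allows. The Asymmetric Support Vector Machine (ASVM) of Wu et al. [27] builds this tolerance into its objective. Its analysis bounds the false-positive rate in terms of the class-margin. That bound is uninformative when the margin is small, and it does not compare the detections with those of the best halfspace.

Such a comparison needs few samples [22]. The difficulty is computation. Enumerating the labelings of a sample takes time exponential in $d$. Faster methods rely on a margin, small weights or a benign distribution. In general, the distances from the patterns to the best hyperplane can occupy a great many different scales, and no single choice of coordinates need expose them all.

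In this paper we remove these assumptions. Our main result, Theorem 8, matches the best halfspace at any tolerance, up to $d^{-c}$ in both rates, in time $\exp(O(d^{1-c}))$. It requires only that $d$ be large and that the inputs be rational with bit length at most $2^{d^c}$, which covers every polynomial bit length. We know of no earlier bound of this form at this generality. The constant $c$ is tiny and not optimized, so the result concerns complexity rather than practice.

There are three contributions. First, we show that a short dialogue between a pattern and an advisor who knows the halfspace yields features that can be computed without the advisor. Second, we construct such a dialogue for every data set of the stated bit length. The main device is a filter that passes through many scales of the margin without paying for each one. Third, we prove that an asymmetric linear program on these features generalizes.

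Section 2 reviews earlier work and tools. Section 3 gives the formulation, and Section 4 constructs the dialogue. Section 5 proves the learning guarantee, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Related Works

Learning under a false-positive tolerance is Neyman–Pearson classification [21], [22]. Tolerance zero gives reliable learning [15]. Polynomial regression learns halfspaces agnostically under benign marginals [16], and a kernel method does so in time $\exp(\tilde O(1/\gamma))$ at margin $\gamma$ [23]. Majorities can be learned reliably in time $2^{\tilde O(\sqrt d)}$ [17]. Disjunctions can be learned agnostically in time $2^{\tilde O(d^{1/3})}$, by combining a partition of the domain with polynomials [8]. Low-degree approximation alone does not suffice for halfspaces, since majority has linear approximate degree [20]. Polynomial time is excluded under standard hardness assumptions [6], [24].

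The closest works are recent. Alman et al. [1] learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt d)}$, using Forster transforms and lucky random guesses. Patel and Vempala [19] obtain a similar exponent for polyhedra with a margin. Both results concern labels given by a target concept, while ours may be arbitrary. The preprint [26] obtains subexponential agnostic learners for compositions of halfspaces through an expansion into phases. We use no such expansion. We have seen only part of that preprint, so we do not compare its hypotheses and exponents with ours.

Several ideas below are borrowed:

- Regression and its asymmetric form come from [16], [17], [21].
- Forster transforms were used to avoid dependence on bit length in [9].
- Section 4.1 draws on localization [11], the removal of dense caps [2], and a Stein identity from non-Gaussian component analysis [3].
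- Section 4.3 draws on outlier filtering [7] and online row sampling [5].
- Sending samples by rejection follows [14].

### 2.2 Known Tools

Points are in *general position* if any $d$ of them are linearly independent. Besides standard concentration and VC bounds, we use five facts.

**(F1)** [10], [12]. For more than $d$ points in general position, one can find in polynomial time an invertible linear map after which the points, scaled to unit length, have second moment between $I/(2d)$ and $2I/d$. Whitening then gives $\mathbb E\,xx^\top=I$ and $1\le|x|^2\le4d$. We call this *Forster position*.

**(F2)** [4]. Given $x_1,\dots,x_n\in\mathbb R^d$ and $\alpha>0$, there are weights $\beta_i\in[0,1]$, at most $d/\alpha$ of them different from 1, with $\beta_ix_i^\top(\sum_j\beta_jx_jx_j^\top)^{+}x_i\le\alpha$ for all $i$.

**(F3)** [18]. The maximum of a positive semidefinite quadratic form on $[-1,1]^n$ is at most the value of its semidefinite relaxation. Random rounding gives a sign vector that attains at least $2/\pi$ of this value in expectation.

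**(F4)** [13]. For $\gamma,\eta\in(0,1/2)$, some polynomial of degree $O(\log(1/\eta)/\gamma)$ is bounded by 1 on $[-1,1]$ and is within $\eta$ of $\operatorname{sgn}u$ for $\gamma\le|u|\le1$.

**(F5)** [25]. Suppose a martingale of symmetric $d\times d$ matrices starts at zero, has increments of norm at most $\nu$, and has predictable quadratic variation at most $\nu I$. Its norm ever exceeds $1/4$ with probability at most $2de^{-\Omega(1/\nu)}$.

## 3 The Machine

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $c,\ k$ | $c=10^{-7}$ and $k=d^{10c}$ |
| $b$ | a bound on the bit length, $b\le2^{d^c}$ |
| $X$ | a list of at most $2^d$ patterns |
| $w,\ z,\ h$ | a normal vector, $z=\langle w,x\rangle$, and $h=\operatorname{sgn}z$ |
| $\mathbb E,\ \Pr$ | averages over the current set of patterns, and over coins where relevant |
| $\mathbb E[f;T]$ | $\mathbb E[f\mathbf 1_T]$; we call $\mathbb E[z^2;T]$ the *energy* of $T$ |
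| $t$ | the user tolerance |

Throughout, $d$ is sufficiently large. The symbol $\tilde O$ hides powers of $\log d$. In Sections 4.3 and 4.4 it also hides one factor $\log(2b)=O(k^{0.1})$. Time counts real arithmetic operations. Elementary functions, spectral decompositions and semidefinite programs are treated as polynomial-time primitives.

### 3.2 An Asymmetric Program on Unlabeled Features

**Theorem 1.** *There is a randomized algorithm that, given at most $2^d$ rational points $X$ of bit length at most $2^{d^c}$, outputs a linear space $\mathcal F$ of functions on $X$. The dimension is $\exp(O(d^{1-5c}))$, and the time is $\exp(O(d^{1-5c}))\operatorname{poly}(|X|)$. For every affine halfspace, with sign function $h$,*
$$\mathbb E\min_{f\in\mathcal F}\frac1{|X|}\sum_{x\in X}|f(x)-h(x)|=O(d^{-5c}).$$

Given $n$ positive patterns $S^+$ and $n$ negative patterns $S^-$ in $X$, put $\varepsilon=d^{-c}$ and solve the linear program
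$$\min_{f\in\mathcal F}\ \frac1n\sum_{x\in S^+}(1-f(x))_+\quad\text{subject to}\quad\frac1n\sum_{x\in S^-}f(x)_+\le t+\frac\varepsilon4.\tag{1}$$
The score of a pattern is $f(x)$ clipped to $[0,1]$. The space $\mathcal F$ depends on neither the labels nor the tolerance.

### 3.3 Features from Dialogues

Append a constant coordinate, so that halfspaces are homogeneous. Every halfspace labeling of $X$ is realized with margin $2^{-\operatorname{poly}(d,b)}$ by a basic solution of the inequalities $h(x)\langle w,x\rangle\ge1$. A much smaller random rational perturbation preserves these labelings. With probability $1-2^{-d}$, it also puts $X$ in general position. We therefore assume general position, bit length $\operatorname{poly}(d,b)$, and $z\ne0$ on $X$.

A *dialogue* has two parties, both of whom know $X$ and a supply of public coins. The *pattern* knows a uniformly random $x\in X$. The *advisor* knows $w$ and has unlimited computing power. The current *cell* is the set of points consistent with the messages so far, so $x$ is uniform in its cell. The parties may publicly apply invertible linear maps and rescale points by positive numbers. We transform $w$ accordingly, and $h$ is unchanged.

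The dialogue may *finish* in a cell. The advisor then privately selects a polynomial $f$ of degree at most $d^{0.6}$ in the current coordinates. The *loss* is $|f(x)-h(x)|$.

Messages often take the form of *pointers* into a public list of independent samples. An object from a set of probability $\pi$ costs $O(1+\log(1/\pi))$ expected bits. By rejection, so does a sample from any law whose density relative to the public law is at most $1/\pi$. Scalars of polynomial size are sent to sufficiently small inverse polynomial error, using $O(\log d)$ bits. We suppress this rounding.

A *round* is a piece of dialogue that either finishes or stops in a subcell. If it finishes with probability $g$, we call it *efficient* when its expected length is $O(gd/k)$ and its expected loss is $O(g/k)$.

**Lemma 2.** *For every cell and every $w$, the advisor can conduct an efficient round.*

The proof occupies Section 4. In it, the pattern's part of a dialogue of length $K$ is computable without $w$, in time $2^{O(K)}\operatorname{poly}(|X|,d,b)$.

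**Proof of Theorem 1.** Repeat efficient rounds. A pattern finishes at most once, so the total expected length is $O(d/k)$ and the total expected loss is $O(1/k)$. Cut the dialogue off at $K=d/\sqrt k$ bits, and use $f=0$ on unfinished patterns. By Markov's inequality, the expected loss is now $O(k^{-1/2})$.

The algorithm draws the public coins and enumerates all transcripts of at most $K$ bits, discarding ill-formed ones. For each transcript, it takes the indicator of the cell times every monomial of degree at most $d^{0.6}$ in the cell's coordinates. Let $\mathcal F$ be the span of these functions. For a given $w$, the finishing cells are disjoint, and the function assembled from the advisor's polynomials lies in $\mathcal F$. ∎

## 4 The Effects of Margins

### 4.1 Inverse Polynomial Margins

We first settle the patterns whose margins are not too small, regardless of the other patterns.

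**Lemma 3.** *Let $w$ and the points of a cell be unit vectors, and let $\eta=d^{-1/100}$. There is a round of expected length $O(d^{0.9})$ and expected loss $\tilde O(\eta)$ in which*
$$\Pr\big[\,|z|\ge d^{-10}\text{ and }x\text{ does not finish}\,\big]=\tilde O(\eta).$$

**Proof.** Put $q=d^{1/6}$, $s=q/d$, $\Lambda=d/\eta$ and $p_0=e^{-s\Lambda}/\Lambda$. In the current cell, let
$$\Sigma=\mathbb E\,xx^\top+d^{-30}I,\qquad y=\Sigma^{-1/2}x.$$
The round has $O(\log d)$ phases, each consisting of the following steps.

*Step 1: Stabilize the cell.* A message from the pattern changes $\mathbb E\,yy^\top$, measured in the old coordinates, by a random matrix $\Delta$ of mean zero. The expected decrease of $\log\det\Sigma$ is therefore
$$\mathbb E\sum_j\big(\lambda_j(\Delta)-\log(1+\lambda_j(\Delta))\big)\ge0.\tag{2}$$
Over the whole round, this potential ranges in an interval of length $O(d\log d)$.

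Call $y$ and $y'$ *close* if $|y|^2,|y'|^2\le\Lambda$ and $|\langle y,y'\rangle|>d/q^2$. Call $y$ *crowded* if at least a $p_0$ fraction of the cell is close to it.

Suppose the crowded points have mass at least $\eta$. Draw $\lceil1/p_0\rceil$ public points from the cell. The pattern names the first one close to it, if there is one, using $O(q/\eta)$ bits. It names a point with probability at least $\eta/2$. In that case $\Delta$ has an eigenvalue at least $\eta d/q^4-1$. Thus (2) is $\Omega(\eta^2d/q^4)$.

Otherwise, let $G$ consist of the uncrowded points with $|y|^2\le\Lambda$. Its mass is at least $1-2\eta$. Write $\mathbb E_G$ for the average over $G$, and put $S=\mathbb E_G\,yy^\top\preceq2I$. Consider the quadratic form
$$V(f)=\big\|\mathbb E_G[f\cdot(yy^\top-S)]\big\|_F^2,\qquad f\in[-1,1]^G.$$
If its semidefinite relaxation exceeds $d/q$, round it by (F3). The pattern sends $f(x)$, or reports that $x\notin G$. Let the two signs have probabilities $\pi_\pm$ within $G$ and produce the changes $\Delta_\pm$. Then
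$$V(f)=\|2\pi_+\pi_-(\Delta_+-\Delta_-)\|_F^2\le8\sum_\pm\pi_\pm^2\|\Delta_\pm\|_F^2 .$$
The eigenvalues of $\Delta_\pm$ lie in $(-1,2/\pi_\pm]$, where $\lambda-\log(1+\lambda)\ge\pi_\pm\lambda^2/6$. Thus (2) is $\Omega(d/q)$.

Repeat in the new cell until neither message applies. Over all phases, this step costs $\tilde O(q^5/\eta^3)$ expected bits. At the end, $V\le d/q$ on $[-1,1]^G$. Patterns outside $G$ leave the round.

*Step 2: Finish, or find a large frequency.* Let $\omega$ be the unit vector along $\Sigma^{1/2}w$, and put
$$\zeta=\langle\omega,y\rangle=z\big/\sqrt{\mathbb Ez^2+d^{-30}},\qquad R=\eta^{-3}.$$
If $\Pr_G[|\zeta|\le1/R]\le\eta$, we finish by applying (F4) to $\zeta/\sqrt\Lambda$. The degree is $\tilde O(R\sqrt\Lambda)\le d^{0.6}$, and the loss is $O(\eta)$.

Otherwise, $\varphi(u)=\mathbb E_Ge^{iu\zeta}$ satisfies
$$\frac1R\int_{-R}^R\Big(1-\frac{|u|}R\Big)\varphi(u)\,du=\mathbb E_G\Big(\frac{\sin(R\zeta/2)}{R\zeta/2}\Big)^2\ge0.9\eta .$$
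Hence some $u\in[\eta R/4,R]$ has $|\varphi(u)|\ge0.4\eta$. In particular, $u|\varphi(u)|\ge1/(10\eta)$.

*Step 3: Recover the normal vector from a noisy copy.* Define the public function
$$\Gamma(\xi)=\mathbb E_G\big[y\,e^{i\langle\xi,y\rangle+s|y|^2/2}\big].$$
Let $\xi=u\omega+\mathbf n$ with $\mathbf n\sim\mathcal N(0,sI)$. Put $\Gamma_0=\mathbb E_G[ye^{iu\zeta}]$ and $W=\mathbb E_G[yy^\top e^{iu\zeta}]$. For independent $y,y'\in G$, write $a=\langle y,y'\rangle$. A Gaussian integration gives
$$\mathbb E_{\mathbf n}|\Gamma(\xi)-\Gamma_0-iW\mathbf n|^2=\mathbb E\big[e^{iu(\zeta-\zeta')}a\,(e^{sa}-1-sa)\big].$$
Close pairs contribute at most $2p_0\Lambda e^{s\Lambda}=2$. The other pairs contribute at most $s^2(d/q^2)\|S\|_F^2\le4$. Also $|\Gamma_0|\le2$, and
$$\mathbb E_{\mathbf n}|(W-\varphi(u)S)\mathbf n|^2=s\,\big(V(\cos u\zeta)+V(\sin u\zeta)\big)\le2 .$$
With probability at least $1/2$, therefore, $|\mathbf n|^2\le10q$ and
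$$\big|\Gamma(\xi)-i\varphi(u)S\xi+iu\varphi(u)S\omega\big|=O(1).\tag{3}$$

By Cauchy–Schwarz, this set of vectors $\xi$ has probability at least $e^{-u^2/s}/4$ under the public law $\mathcal N(0,sI)$. The advisor points to one, using $O(R^2/s)=O(\eta^{-6}d/q)$ bits, and sends $u$ and $\varphi(u)$.

Solving (3) gives a public real vector $v_0$ with $|v_0-S\omega|=O(\eta)$. Put $v=(S+\eta I)^{-1}v_0$. Since $\|S^{1/2}(S+\eta I)^{-1}\|\le\eta^{-1/2}$, we obtain
$$\mathbb E_G(\langle v,y\rangle-\zeta)^2=O(\eta).$$

*Step 4: Split.* If $|\langle v,y\rangle|>1/2$, the pattern reports the sign of $\langle v,y\rangle$ and finishes with that constant. The loss is $O(\eta)$. The remaining patterns continue to the next phase, and their energy is at most $0.6(\mathbb Ez^2+d^{-30})$.

After $O(\log d)$ phases, the continuing patterns have expected energy at most $3d^{-30}$. Those with $|z|\ge d^{-10}$ thus have mass at most $3d^{-10}$. At most $2\eta$ of the mass leaves in each phase. The total length is $\tilde O(q^5\eta^{-3}+\eta^{-6}d/q)=O(d^{0.9})$. ∎

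### 4.2 Spread Energy

Lemma 3 is too expensive when few patterns have large margins. We therefore screen the patterns first.

**Lemma 4.** *Suppose $\mathbb E\,yy^\top\preceq I$, and the advisor knows a matrix $0\preceq M\preceq I$. Let $1\le\alpha\le4d$. With $\tilde O(d(1+\|M\|_F)/\alpha)$ expected bits, the advisor can flag patterns so that:*

- *each pattern with $y^\top My\ge\alpha$ is flagged with probability at least $1/2$;*
- *the total flagging probability is at most $4\operatorname{tr}M/\alpha+d^{-9}$.*

**Proof.** Let $s=C(1+\|M\|_F)\log d/\alpha$ for a large constant $C$. The pattern points to a sample $\xi$ of $\mathcal N(\sqrt s\,y,I)$, by rejection from $\mathcal N(0,I)$. Capping the density ratio at $\exp(s|y|^2+O(\log d))$ changes the law by at most $d^{-10}$. The expected cost is $O(sd+\log d)$.

By Gaussian and Hanson–Wright tail bounds, with probability $1-O(d^{-10})$,
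$$\big|\xi^\top M\xi-\operatorname{tr}M-s\,y^\top My\big|=O\Big(\sqrt{s\,y^\top My\,\log d}+(1+\|M\|_F)\log d\Big).$$
Flag the pattern if $\xi^\top M\xi-\operatorname{tr}M\ge s\alpha/2$. This separates $y^\top My\ge\alpha$ from $y^\top My\le\alpha/4$. Markov's inequality bounds the mass with $y^\top My>\alpha/4$. ∎

**Lemma 5.** *Let $k\le\ell\le d^{1/1000}$ and $H\le d/\ell^{20}$. Suppose a cell satisfies*
$$\mathbb E[z^2;\ z^2\le H\,\mathbb Ez^2]\ge\mathbb Ez^2/\ell .$$
*Then it has an efficient round that finishes with probability at least $1/(H\ell^3)$.*

**Proof.** *Step 1: Choose a level.* Whiten the cell and normalize $w$, so that $\mathbb E\,xx^\top=I$ and $|w|=1$. The pattern reports which of the following ranges contains $|x|^2$: $[0,2d]$, one of $(2^jd,2^{j+1}d]$ for $1\le j\le4\log_2d$, or the remainder.

The remainder has mass at most $d^{-4}$, so it carries a negligible part of the energy in the hypothesis. Some other range, of mass $\pi$, carries an $\Omega(1/\log d)$ share of that energy. We continue only in this subcell, and put $y=\sqrt\pi\,x$. Within it, $|y|^2\le2d$ and $\mathbb E\,yy^\top\preceq I$.

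Divide the values of $\langle w,y\rangle$ by sign and into dyadic ranges. This gives a set $T$ of relative mass $p$, on which $\langle w,y\rangle$ has one sign and magnitude at least $\theta$, where
$$d^{-2}\le\theta^2\le\pi H,\qquad p\theta^2\ge1/L,\qquad L=\Theta(\ell\log^2d).$$
In particular, $\pi p\ge1/(HL)$ and $pd\ge\ell^{20}/L$.

Let $\mu$ be the mean of $y$ over $T$, so $|\mu|^2\ge1/(pL)$. Over $T$, the variable $\langle\mu,y\rangle$ has mean $|\mu|^2$ and second moment at most $|\mu|^2/p$. By Cauchy–Schwarz, the set
$$T^*=\{y\in T:\langle\mu,y\rangle\ge|\mu|^2/2\}$$
has mass at least $p/(4L)$.

*Step 2: Screen.* Put $M=\mathbb E[yy^\top;T]$ and $\alpha=d/L^6$. Then $\|M\|_F^2\le\operatorname{tr}M\le2pd$.

If half of $T^*$ satisfies $y^\top My\ge\alpha$, use Lemma 4. It costs $\tilde O(L^6\sqrt{pd})$ bits.

Otherwise, the advisor points to $j=\lceil32\alpha pL^2\rceil$ independent points of $T$, using $\tilde O(pd/L^4)$ bits. Let $v$ be their mean, and flag $y$ if $\langle v,y\rangle\ge|\mu|^2/4$. For $y\in T^*$ with $y^\top My<\alpha$, the variance of $\langle v,y\rangle$ is at most $\alpha/(pj)\le|\mu|^4/32$. Such a pattern is flagged with probability at least $1/2$. The total flagging probability is at most $16(|\mu|^2+2d/j)/|\mu|^4$.

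In both cases, the flagged patterns have expected mass $O(pL^6)$, and the flagged part of $T^*$ has expected mass $\Omega(p/L)$.

*Step 3: Finish.* Apply Lemma 3 to each flagged cell, after scaling its points to unit length. Every point of $T$ has margin at least $\theta/\sqrt{2d}\ge d^{-10}$. The loss, and the flagged mass of $T$ that fails to finish, are both $\tilde O(pL^6d^{-1/100})=o(p/(Lk))$. So the subcell finishes with probability $\Omega(p/L)$, at expected cost
$$\tilde O\big(L^6\sqrt{pd}+pd/L^4+pL^6d^{0.9}\big)=O\big(pd/(Lk)\big).$$
Multiplying by $\pi$ gives a finishing probability of at least $1/(H\ell^3)\ge\ell^{17}/d$. This also pays for the initial report. ∎

### 4.3 Many Scales

It remains to treat cells in which a few patterns carry nearly all the energy. Removing them may only expose another such group. The next lemma passes through a whole succession of these groups. Below, $\kappa_0$ is a small absolute constant.

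**Lemma 6.** *Let a cell of $m\ge d^{20}$ points be in Forster position. Let $1\le N\le d^{1/10}$ and $d^{-1/10}\le\kappa\le\kappa_0$. Let $T$ consist of the $\lceil Nm/d\rceil$ points with largest $|z|$, and put*
$$\sigma^2=\mathbb E[z^2;T^c],\qquad F=1+\|\mathbb E[xx^\top;T]\|_F^2 .$$
*The advisor can specify a subcell $Y$ and a subspace $U$ such that, with $r=\Pr[Y^c]$:*

*(a) $r\le3N/d$ and $\Pr[Y^c\setminus T]=O(\kappa r+d^{-3})$;*

*(b) $\mathbb E[z^2;Y]\le\sigma^2/\kappa$;*

*(c) $\dim U\le8F$ and $\operatorname{dist}(w,U)^2\le3\sigma^2/\kappa$.*

*Apart from $O(1)$ expected bits, the message has length $\tilde O(F^{3/2}N^{1/2}\kappa^{-3}+\kappa dr)$.*

Note that $F=O(N)$, since the matrix in its definition is at most $I$ and has trace $O(N)$.

**Proof.** *Step 1: A reference matrix.* Apply (F2) to $T^c$ with $\alpha=d^5/m$, and set $\beta=0$ on $T$. The matrix $A=\mathbb E[\beta xx^\top]$ is invertible by general position. We have $\beta\,x^\top A^{-1}x\le d^5$, and $\beta=1$ on all of $T^c$ except for mass $d^{-4}$. Therefore
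$$\|I-A\|_F^2\le2F,\qquad\operatorname{tr}(I-A)=O(N).\tag{4}$$
In particular, $A$ has at most $8F$ eigenvalues below $1/2$.

We shall remove points one at a time. If $Y_i$ is the set that remains after $i$ removals, put
$$A_i=A+\mathbb E[(1-\beta)xx^\top;Y_i].$$
These matrices decrease from $A_0=I$. Only the advisor knows them.

*Step 2: A public substitute.* Let $\nu=1/(C\log d)$ for a large constant $C$. Let $\rho_x$ be the power of two with $\nu/2<\rho_x\,x^\top A^{-1}x\le\nu$. When $x$ is removed, it is *restored* with probability $\pi_x=\beta(x)/(m\rho_x)\le d^6/m$. A restored point stays outside $Y_i$, but contributes to
$$B_i=\mathbb E[xx^\top;Y_i]+\sum_{x\text{ restored}}\rho_x\,xx^\top .$$
The martingale $A^{-1/2}(B_i-A_i)A^{-1/2}$ satisfies the hypotheses of (F5). With probability at least $0.9$, at all times,
$$-A/4\preceq B_i-A_i\preceq A/4.\tag{5}$$
We abandon the run if (5) fails.

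To name the restored points, mark each point publicly with probability $d^6/m$, and let the advisor thin the marks. A name then costs $O(\log d)$ bits. The exponent of $\rho_x$ costs $O(\log(db))$ bits, by Appendix A.1.

*Step 3: The filter.* The process runs in *epochs*. At the start of an epoch, at time $j$, it halts if $w^\top B_jw\le\sigma^2/\kappa$. Otherwise, the advisor uses $\tilde O(\sqrt{FN}/\kappa)$ bits to specify a vector $a\ne0$ such that $v_j=B_j^{-1}a$ satisfies
$$v_j^\top Av_j=O(\kappa)\,v_j^\top B_jv_j.\tag{6}$$
Appendix A.2 shows how.

At each time $i$ in the epoch, put $v_i=B_i^{-1}a$. Remove a point of $Y_i$ chosen, with public coins, with probability proportional to $\langle v_i,x\rangle^2$.

Let $Q_i=A^{1/2}A_i^{-1}A^{1/2}$. The epoch ends at the first multiple $i$ of $\lfloor m/d^5\rfloor$ for which $\|Q_i-Q_j\|>\kappa$. This time is named with $O(\log d)$ bits. Since $Q_j\preceq Q_i\preceq I$,
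$$\|I-Q_j\|_F^2-\|I-Q_i\|_F^2\ge\|Q_i-Q_j\|_F^2 .$$
By (4), there are at most $2F/\kappa^2+1$ epochs, however many scales the filter crosses.

*Step 4: Property (6) persists.* Use coordinates in which $A=I$, so that $Q_i=A_i^{-1}$. By (5), $\|B_i^{-1}(B_i-A_i)\|\le1/3$. Hence $|v_i|$ and $|Q_ia|$ agree within a constant factor, and so do $v_i^\top B_iv_i$ and $a^\top Q_ia$. While $\|Q_i-Q_j\|\le\kappa$,
$$|Q_ia|^2\le2|Q_ja|^2+2\kappa\,a^\top(Q_i-Q_j)a=O(\kappa)\,a^\top Q_ia .$$
So (6) holds at time $i$ as well. The restored part of $B_i$ is at most $5A/4$. It follows that the removed point has $\beta=1$ with probability $O(\kappa)$.

This estimate can fail for at most $m/d^5$ removals per epoch. By Azuma's maximal inequality, with probability at least $0.9$, for every $i$ the first $i$ removals include at most $O(\kappa i)+m/d^3$ points with $\beta=1$. There are at most $|T|+m/d^4$ other points. Thus the process halts, and (a) holds.

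*Step 5: The output.* Let $Y$ and $B$ be the final set and matrix. The halting rule gives (b). Since $B\succeq3A/4$, it has at most $8F$ eigenvalues below $3/8$. Let $U$ be the span of the corresponding eigenvectors. The halting rule then gives (c).

Let $A'=\mathbb E[\beta xx^\top;Y^c]\preceq A$. Splitting the spectrum of $A$ at $1/2$,
$$\sum_{x\notin Y}\pi_x\le\frac2\nu\operatorname{tr}(A^{-1}A')\le\frac2\nu\,(8F+2\operatorname{tr}A')=\tilde O(F+\kappa dr).$$
By the exponential supermartingale inequality, with probability at least $0.9$ the number of restored points is at most twice this sum plus a constant.

The advisor simulates runs privately and points to the first one in which all these bounds hold. The message lists the restored points with their weights, the ends of the epochs, and the descriptions of the vectors $a$. Its length is as stated. ∎

**Lemma 7.** *In the setting of Lemma 6, let $\lambda>0$. With $\tilde O(N^2)$ expected bits, the advisor can specify a partial labeling of the cell. The mass labeled wrongly, and the unlabeled mass with $|z|\ge\lambda$, are both $O(\sigma^2/\lambda^2+d^{-8})$.*

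**Proof.** Apply Lemma 6 with $\kappa=\kappa_0$, and let $u$ be the projection of $w$ on $U$. Give the label $\pm1$ to the halfspace $\pm\langle u,x\rangle\ge\lambda/2$. Either kind of failure requires $|\langle w-u,x\rangle|\ge\lambda/2$, which has mass $O(\sigma^2/\lambda^2)$.

Both halfspaces depend on only $\dim U=O(N)$ coordinates. Draw $d^{10}$ public points from the cell. For each halfspace, the advisor names and labels $O(N)$ of these points that determine the maximum-margin separator of the whole sample in those coordinates. By the VC bound, the sample can be chosen so that the separators differ from the halfspaces on mass at most $d^{-8}$. ∎

### 4.4 Proof of Lemma 2

If the cell has fewer than $d^{20}$ points, the pattern names itself and finishes without loss. Otherwise, start from the original coordinates and put the cell in Forster position.

Let $N=k^{60}$ and $N_1=N^{66}\le d^{1/100}$. Define $T,\sigma,F$ as in Lemma 6 for $N$, and define $T_1,\sigma_1$ likewise for $N_1$. Let $\lambda=\min_T|z|$. The advisor announces which case below applies. Every case finishes with probability at least $k^3/d$, which pays for such announcements.

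We use the following observation three times. Suppose Lemma 6 has produced $Y$, with energy $\mathcal E$, and the pattern reports whether it lies in $Y$. Suppose also that some points of $Y$ have $z^2\le H\mathcal E$ and carry energy at least $\mathcal E/\ell$. For parameters allowed in Lemma 5, that lemma applies in $Y$ and finishes with overall probability at least $1/(2H\ell^3)$.

**Case 1: $\sigma_1^2\le\lambda^2/d$.** Lemma 7, applied with $N_1$, labels all of $T$ except for mass $O(1/d)$. It costs $\tilde O(N_1^2)$ bits and has loss $O(1/d)$. We send this labeling only to flagged patterns. Those that receive a label report it and finish.

*Case 1a: $F\ge k^4$.* Put $M=\mathbb E[xx^\top;T]$. Then $\mathbb E[x^\top Mx;T]=F-1$ and $x^\top Mx\le4d$. Hence, for some $\alpha\in[1,4d]$, the mass
$$p=\Pr[x\in T,\ x^\top Mx\ge\alpha]$$
satisfies $p\alpha=\Omega(F/\log d)$. In particular, $p=\Omega(k^4/(d\log d))$.

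Flag by Lemma 4. This costs $\tilde O(pd/\sqrt F)$ bits and flags mass $\tilde O(pN)$. The round finishes with probability $\Omega(p)$, and its expected length is $\tilde O(pd/k^2+pNN_1^2)$. It is efficient.

*Case 1b: $F<k^4$.* Apply Lemma 6 with $\kappa=k^{-2}$. This costs $\tilde O(k^{42}+dr/k^2)$ bits.

If $dr\ge k^{45}$, flag the removed patterns. By (a), most of them lie in $T$. The round finishes with probability $\Omega(r)$, and the labeling adds $\tilde O(rN_1^2)$ expected bits. The round is efficient.

If $dr<k^{45}$, at least half of $T$ survives, so
$$\lambda^2N/(2d)\le\mathcal E\le k^2\sigma^2 .$$
The removed points outside $T$ have energy at most $\lambda^2r\le2\mathcal E/k^{15}\le\sigma^2/2$. Thus $Y\setminus T$ has energy at least $\mathcal E/(2k^2)$, and $z^2\le\lambda^2$ on it. Use the observation with $\ell=2k^2$ and $H=2d/N$. The finishing probability is $\Omega(k^{54}/d)$, which pays for the $\tilde O(k^{43})$ bits of the filter.

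**Case 2: $\sigma_1^2>\lambda^2/d$.** Apply Lemma 6 with $N$ and $\kappa_0$. This costs $\tilde O(N^2)$ bits, removes mass at most $3N/d$, and leaves $\mathcal E\le\sigma^2/\kappa_0$.

Suppose first that $\sigma^2\ge N^3\sigma_1^2$. Outside $T$ we have $z^2\le\lambda^2\le d\sigma^2/N^3$. Therefore $Y\setminus T$ retains energy at least $\sigma^2/2$. Use the observation with $\ell=k$ and $H=2d/N^3$.

Suppose instead that $\sigma^2<N^3\sigma_1^2$. The set $T_1\setminus T$ has mass at least $N_1/(2d)$, so $z^2\le2d\sigma^2/N_1$ outside $T_1$. Therefore $Y\setminus T_1$ retains energy at least $\sigma_1^2/2\ge\sigma^2/(2N^3)$. Use the observation with $\ell=2N^3/\kappa_0$ and $H=4d/N^{63}$.

Both choices satisfy the parameter conditions of Lemma 5. Both finish with probability $\Omega(N^3/(k^3d))$, which pays for the filter. ∎

## 5 Generalization Performance

A score $\psi(x)\in[0,1]$ defines a randomized classifier that predicts positive with probability $\psi(x)$. Let $D^+$ and $D^-$ be the two class distributions. Let $\mathrm{OPT}_t$ be the supremum of the true-positive rates of halfspaces whose false-positive rate is at most $t$.

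**Theorem 8.** *Let $c=10^{-7}$, let $d$ be sufficiently large, and let $\varepsilon=d^{-c}$. Let $D^+$ and $D^-$ be any distributions on points of $\mathbb Q^d$ of bit length at most $2^{d^c}$. Given $t\in[0,1]$, $\delta\in(0,1/2)$ and samples from both classes, an algorithm outputs a score $\psi$ such that, with probability at least $1-\delta$,*
$$\mathbb E_{D^-}\psi\le t+\varepsilon,\qquad\mathbb E_{D^+}\psi\ge\mathrm{OPT}_t-\varepsilon .$$
*Training, and each evaluation of $\psi$, take time $\exp(O(d^{1-c}))\log(1/\delta)$.*

**Proof.** *Step 1: One score.* Let $n$ be $d^2$ times the dimension bound in Theorem 1. Draw $2n-1$ points from each class, and designate $n$ from each as $S^+$ and $S^-$. Store these points and a random seed.

Given a query $x$, let $X$ consist of all the stored points and $x$, in random order. Build $\mathcal F$, solve (1), and output the clipped value at $x$. Program (1) is always feasible, since $f=0$ is allowed.

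*Step 2: The empirical rates.* The mean score on $S^-$ is at most $t+\varepsilon/4$.

Fix a halfspace $h$ that meets the tolerance and has true-positive rate at least $\mathrm{OPT}_t-\varepsilon/8$. The space $\mathcal F$ contains the constants. By Theorem 1 and Markov's inequality, with probability $1-O(\varepsilon^3)$ some $f\in\mathcal F$ is within $\varepsilon^2$ of $(1+h)/2$ in mean absolute error on $X$. The error on each of $S^\pm$ is then at most $4\varepsilon^2$.

By Hoeffding's inequality, the empirical rates of $h$ are within $\varepsilon^2$ of its true rates, except with probability $o(\varepsilon)$. So $f$ is feasible, with objective at most $1-\mathrm{OPT}_t+\varepsilon/8+5\varepsilon^2$. The expected mean score on $S^+$ is therefore at least $\mathrm{OPT}_t-\varepsilon/4$.

*Step 3: The true rates.* Suppose the query is drawn from one of the classes. The list $X$ then contains $2n$ exchangeable points of that class. Given $X$, the class labels and $\mathcal F$, the training points form a uniformly random half of them. The query is uniform in the other half.

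The clipped functions of $\mathcal F$ have pseudo-dimension at most $\dim\mathcal F$. By the VC bound for random splits, the expected largest difference between their means on the two halves is $O(d^{-1/2})$. Thus the expected false-positive rate is at most $t+\varepsilon/2$, and the expected true-positive rate is at least $\mathrm{OPT}_t-\varepsilon/2$.

*Step 4: Confidence.* Let $\psi$ be the average of $O(\varepsilon^{-2}\log(1/\delta))$ independent scores, and apply Hoeffding's inequality. ∎

If a tolerance $t>0$ must be met exactly, multiply $\psi$ by $t/(t+\varepsilon)$. This lowers the true-positive rate by at most a further $\varepsilon/t$.

**Corollary 9.** *Under the same conditions on $d$ and the bit length, halfspaces are agnostically learnable under every distribution, by an improper learner, to excess error $O(d^{-c})$ in time $\exp(O(d^{1-c}))\operatorname{polylog}(1/\delta)$.*

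**Proof.** If one class has probability below $\varepsilon$, a constant classifier suffices. Otherwise, apply Theorem 8 for every $t$ on a grid of spacing $\varepsilon$. One of the scores has excess error $O(\varepsilon)$. The error of a score is the average error of its threshold classifiers, so some threshold does as well. Choose among all thresholds of all the scores, and the two constant classifiers, on a fresh sample. ∎

## 6 Conclusions

The best halfspace under a false-positive tolerance can be matched, up to $d^{-c}$ in both rates, in time $\exp(O(d^{1-c}))$. The only condition on the data is that their bit length be at most $2^{d^c}$. The features depend on neither the labels nor the tolerance. Two questions remain open here: the best exponent, and whether a comparable time suffices when the output must itself be a halfspace.

## Appendix A

### A.1 The Range of the Weights

We show that $|\log\rho_x|\le\operatorname{poly}(d,b)$.

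By general position and the bit length, any $d$ of the original points, scaled to unit length, have least singular value at least $2^{-\operatorname{poly}(d,b)}$. Let $s_1\ge\dots\ge s_d$ be the singular values of the map in (F1). All but $d-1$ of the points have a component of at least $2^{-\operatorname{poly}(d,b)}$ along its first right singular vector. Their normalized images therefore have a component of at most $2^{\operatorname{poly}(d,b)}s_d/s_1$ along its last left singular vector.

The mean square of that component is at least $1/(2d)$, and $m\ge d^{20}$. Hence $s_1/s_d\le2^{\operatorname{poly}(d,b)}$, and the bound on least singular values persists in Forster position. At least $d$ points have $\beta=1$, and $m\le2^d$. It follows that $1\le x^\top A^{-1}x\le2^{\operatorname{poly}(d,b)}$.

### A.2 Proof of (6)

Write $B=B_j$, and restrict all expectations to $Y_j$, without renormalizing. Scale $w$ so that $w^\top Bw=1$. Put $y=B^{-1/2}x$ and $\omega=B^{1/2}w$. Then $z=\langle\omega,y\rangle$, $|\omega|=1$ and $\mathbb E\,yy^\top\preceq I$.

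Since the process has not halted, $w^\top Aw\le\sigma^2<\kappa$. The energy outside $T$ is at most $\kappa$, and the restored points contribute at most $5\kappa/4$ to $w^\top Bw$. Therefore
$$e:=\mathbb E[z^2;T]\ge1-3\kappa,\qquad\bar u:=\mathbb E[zy;T]\quad\text{satisfies}\quad|\bar u-\omega|^2\le3\kappa .$$

Let $M=\mathbb E[yy^\top;T]$. By (5), its ordered eigenvalues are at most $4/3$ times those of $I-Q_j$. By (4), $\|M\|_F^2=O(F)$.

*Step 1: Sample.* Draw $J=\lceil\sqrt{FN}/\kappa\rceil$ points of $T\cap Y_j$, independently and with probability proportional to $z^2$. Put $u=(e/J)\sum_iy_i/z_i$. This vector has mean $\bar u$ and covariance at most $M/J$.

The sampling law has density at most $2d$ relative to the public law proportional to $|y|^2$. Also, $|y_i|/|z_i|$ has mean at most $2\sqrt d$. So each term is described with $O(\log d)$ expected bits.

The advisor sends three independent copies of $u$. Write the median of the three values $\langle u,y\rangle$ as $\langle\bar u,y\rangle+\chi(y)$. With $V(y)=y^\top My/J$, Chebyshev's inequality gives $\Pr[|\chi(y)|>s]\le3V(y)^2/s^4$. Hence, over the samples, for every $\theta>0$,
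$$\mathbb E\,\chi(y)^2=O(V(y)),\qquad\mathbb E[\chi(y)^2;\ |\chi(y)|>\theta/2]=O(V(y)^2/\theta^2).$$

*Step 2: Threshold.* Take $\theta^2=\kappa d/N$. Let $\hat z(y)$ be the median if its magnitude exceeds $\theta$, and zero otherwise.

On $T$ we have $|\hat z-z|\le\theta+|\chi|+|\langle\bar u-\omega,y\rangle|$. The expected squared error on $T$ is thus $O(\kappa+F/J)$.

Outside $T$ we have $|\hat z|\le2|\langle\bar u,y\rangle|+|\chi|\mathbf 1\{|\chi|>\theta/2\}$. The expected squared error there is thus $O(\kappa+\mathbb E\min\{V,V^2/\theta^2\})$.

Write $y=y'+y''$, where $y'$ is the projection on the eigenvectors of $B$ with eigenvalue below $3/8$. Then $\mathbb E|y'|^2\le8F$ and $|y''|^2=O(d)$. Consequently,
$$V\le\frac2J\big(|y'|^2+y''^\top My''\big),\qquad\mathbb E(y''^\top My'')^2\le O(d)\,\mathbb E|My''|^2=O(dF).$$
Altogether, using $F=O(N)$,
$$\mathbb E(\hat z-z)^2=O\Big(\kappa+\frac FJ+\frac{dF}{J^2\theta^2}\Big)=O(\kappa).$$
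By Markov's inequality, the advisor can choose samples for which this bound holds and the description has length $\tilde O(J)$.

*Step 3: Fit.* Put $a=\mathbb E[\hat zx]$, which is public. Then $|B^{-1/2}a-\omega|^2=O(\kappa)$. Since $A\preceq4B/3$ and $w^\top Aw<\kappa$, the vector $v_j=B^{-1}a$ satisfies $v_j^\top Av_j=O(\kappa)$ and $v_j^\top Bv_j\ge1/4$. This proves (6). ∎
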